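\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Mirr}{\mathrm{Mirr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{The Optimal Number of Non-Productive Steps in Online Optimization under Relative Lipschitz Continuity and Relative Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Optimal Number of Non-Productive Steps}
\institute{}
\maketitle

\begin{abstract}
Switching Mirror Descent handles a functional constraint $g(x)\le0$ in an online problem by making non-productive steps until $g(x)\le\varepsilon$. For $M$-relatively Lipschitz and $\mu$-relatively strongly convex functions and $\varepsilon=M^2(1+\ln T)/(\mu T)$, Savchuk et al.\ proved logarithmic regret with fewer than $2.15\,T$ non-productive steps in $T$ rounds, provided that the regret turns out to be non-negative. We show that otherwise their method can need order $T^{3/2}/\sqrt{\ln T}$ steps. We give a step-size rule that needs no condition on the regret, halves the leading term of the regret bound, and makes at most $(1/4+o(1))T$ non-productive steps. The constant $1/4$ is optimal. More generally, we determine the dimension-free number of constraint subgradients that a deterministic method needs for tolerance $\varepsilon$ and regret $R\ge M^2(1+\ln T)/\mu$. It is asymptotic to $\frac{M^2}{2\mu\varepsilon}\ln(1+TM\sqrt{\varepsilon/\mu}/R)$ when both factors tend to infinity.

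\keywords{Online Optimization \and Functional Constraints \and Relative Lipschitz Continuity \and Relative Strong Convexity \and Mirror Descent \and Lower Complexity Bounds.}
\end{abstract}

\section*{Introduction}

In an online problem with a functional constraint, a method selects points $x_1,\dots,x_T$ of a closed convex set $Q\subset\mathbb R^n$. After selecting $x_t$ it receives one subgradient $\nabla f_t(x_t)$ of the current loss. The set $Q$ is simple, while the constraint $g$ is available only through its values and subgradients. Every selected point has to satisfy $g(x_t)\le\varepsilon$, and the quality of the sequence is measured by
\[
\Reg_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in Q,\ g(x)\le0}\ \sum_{t=1}^Tf_t(x).
\]
We assume that a feasible point exists and that the minima written below are attained, as they are when $Q$ is compact.

Switching schemes, which go back to Polyak \cite{Polyak} and to Nemirovsky and Yudin \cite{NY}, make a \emph{productive} step along the loss if $g(x)\le\varepsilon$ and a \emph{non-productive} step along $g$ otherwise. The number $T_J$ of non-productive steps is thus the computational price of the constraint. For convex Lipschitz online problems and $\varepsilon$ of order $T^{-1/2}$, Titov et al.\ \cite{Titov18} obtained $T_J=O(T)$ when $\Reg_T\ge0$, and $T_J=O(T^2)$ in general. The scheme was carried over to relatively Lipschitz functions in \cite{Titov20}.

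To define the relative conditions \cite{Lu,LFN}, fix a convex, continuously differentiable function $h$ on $Q$ and put
\begin{align*}
V(y,x)&=h(y)-h(x)-\langle\nabla h(x),y-x\rangle,\\
\Mirr_x(p)&\in\arg\min_{y\in Q}\{\langle p,y\rangle+V(y,x)\}.
\end{align*}

\begin{definition}
A function $\varphi:Q\to\mathbb R$, with a chosen subgradient $\nabla\varphi(x)$ at each point, belongs to $\F(M,\mu)$ if it is $M$-relatively Lipschitz-continuous and $\mu$-relatively strongly convex, that is, for all $x,y\in Q$,
\begin{gather}
\langle\nabla\varphi(x),x-y\rangle\le M\sqrt{2V(y,x)},\label{lip}\\
\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\mu V(y,x).\label{sc}
\end{gather}
\end{definition}

Without a functional constraint, logarithmic regret in this class is due to Zhou et al.\ \cite{Zhou}. The closest work to ours is that of Savchuk et al.\ \cite[Theorem~1]{Savchuk}. For $f_t,g\in\F(M,\mu)$ they use the step size $1/(\mu k)$ at the $k$-th step and the tolerance
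\begin{equation}\label{eps}
\varepsilon=\frac{M^2}{\mu}\,\frac{1+\ln T}{T}.
\end{equation}
Comparing with the constrained minimizer, they prove for $C\approx2.146$ that
\begin{equation}\label{old}
\Reg_T\ge0\quad\Longrightarrow\quad T_J\le CT,\quad \Reg_T\le\frac{M^2}{\mu}\bigl(1+\ln((C+1)T)\bigr).
\end{equation}
The hypothesis in \eqref{old} cannot be checked in advance. It can fail even for a fixed loss, because the method may violate the constraint slightly and the comparator may not.

The same hypothesis appears in later work on cumulative violation of time-varying convex constraints. For strongly convex losses, Sinha and Vaze \cite{SV} obtain logarithmic regret with violation $O(\sqrt{T\ln T})$, and violation $O(\ln T)$ if the regret is non-negative. Sarkar and Chakrabartty \cite{SC}, improving a result of Sarkar and Sinha, make both quantities logarithmic unconditionally. Their bounds grow with the dimension, and their method minimizes exactly over the feasible set. For a fixed constraint with first-order access, Hutchinson and Alizadeh \cite{HA} control the violation in every round with regret $O(\sqrt T)$, under a Slater-type condition whose parameters enter the bounds. These three papers are Euclidean.

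Here we remove the hypothesis in \eqref{old} for every $h$, with no Slater condition and no dependence on $n$, and we find the best possible bound on $T_J$. The method gives the non-productive steps weights that grow first linearly and then almost geometrically. Several ingredients are known. Step sizes inverse to the accumulated curvature come from \cite{BHR}, and linear weights from \cite{LSB}. An exponentially growing penalty is used in \cite{SV} to absorb negative regret for convex losses. Our lower bound uses the resisting oracle of \cite{NY}. It also uses phases of geometrically growing length together with a stopping argument, as does the movement lower bound in \cite[Theorem~4.4]{SC}. The new parts are the choice of weights and a hard constraint whose quadratic pieces have moving centres, which together give matching constants.

Section~\ref{s1} contains the method and the main estimate. Section~\ref{s2} treats losses with little or no curvature, and an unknown number of rounds. Section~\ref{s3} shows that the main estimate is optimal. Our results are the following.
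\begin{itemize}
\item For the tolerance \eqref{eps} and either sign of the regret, we achieve $\Reg_T\le\frac{M^2}{2\mu}(2+\ln T)$ and $T_J\le(1/4+o(1))T$. Under the hypothesis of \eqref{old}, we can also achieve $T_J=O(T/\ln T)$.
\item The underlying estimate allows any tolerance and different parameters for each loss. The constraint adds only a prescribed amount $\Delta$ to the regret bound.
\item We prove a lower bound with the same leading constant. It applies to deterministic first-order methods that may query the constraint at arbitrary points of $Q$.
\end{itemize}

\section{Weighted Mirror Descent for Relatively Strongly Convex Online Problems with an Inequality Constraint}\label{s1}

Let $g\in\F(M_g,\mu_g)$ with $M_g,\mu_g>0$. Let $f_t\in\F(M_t,\mu_t)$ with $\mu_1>0$ and $\mu_t\ge0$, and write $\mu_{1:t}=\mu_1+\dots+\mu_t$. Fix $\varepsilon,\Delta>0$ and put
\[
\kappa=\frac{M_g^2}{2\mu_g},\qquad s_j=\frac{j\varepsilon}{\kappa},\qquad
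\psi(s)=\begin{cases}s,&0\le s\le4,\\ 16\,s^{-1}e^{(s-4)/2},&s\ge4.\end{cases}
\]
The function $\psi$ is strictly increasing and continuously differentiable. The $j$-th non-productive step of the run gets the weight
\[
\lambda_j=\Lambda_j-\Lambda_{j-1}>0,\qquad\text{where}\quad\Lambda_j=\frac{\Delta}{4\varepsilon}\,\psi(s_j)^2 .
\]

\begin{algorithm}
\caption{Switching Mirror Descent with Weighted Non-Productive Steps.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon,\Delta,M_g,\mu_g,T$ and any $x\in Q$.
\STATE $t:=0$, $j:=0$, $W:=0$;
\REPEAT
\IF{$g(x)\le\varepsilon$}
\STATE $t:=t+1$; select $x_t:=x$; receive $\nabla f_t(x_t)$ and $\mu_t$;
\STATE $W:=W+\mu_t$; \ $x:=\Mirr_x(\nabla f_t(x)/W)$; \hfill (productive)
\ELSE
\STATE $j:=j+1$;
\STATE $W:=W+\mu_g\lambda_j$; \ $x:=\Mirr_x(\lambda_j\nabla g(x)/W)$; \hfill (non-productive)
\ENDIF
\UNTIL{$t=T$}.
\end{algorithmic}
\end{algorithm}

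To state the estimate, let $\Psi(L)=L+3\ln(L+2)+3$ for $L\ge0$, let $a_+=\max\{a,0\}$, and set
\[
R_T=\Delta+\sum_{t=1}^T\frac{M_t^2}{2\mu_{1:t}},\qquad
A_T=\sqrt{\frac{2\varepsilon}{\mu_g}}\ \sum_{t=1}^TM_t .
\]

\begin{theorem}\label{main}
Under the assumptions above, Algorithm~\ref{alg} terminates. Its points satisfy $g(x_t)\le\varepsilon$ for all $t$, and
\[
\Reg_T\le R_T,\qquad
T_J\le\frac{M_g^2}{2\mu_g\varepsilon}\,
\Psi\left(\ln\frac{R_T+\min\{A_T,(-\Reg_T)_+\}}{\Delta}\right).
\]
\end{theorem}

We use two lemmas, both proved in Appendix~A. The first collects standard consequences of \eqref{lip} and \eqref{sc}. The second says that the non-productive steps never cost more than $\Delta$ in total, and that their net gain eventually grows exponentially.

\begin{lemma}\label{basic}
Let $\varphi\in\F(M,\mu)$ and $x,u\in Q$.
\begin{enumerate}
\item[(a)] $\varphi(u)-\varphi(x)\le M\sqrt{2V(x,u)}$. If $\mu>0$, then also $\varphi(u)-\varphi(x)\le M^2/(2\mu)$.
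\item[(b)] If $u$ minimizes $\varphi$ on $Q$, then $\mu V(x,u)\le\varphi(x)-\varphi(u)$.
\item[(c)] If $\lambda>0$, $W\ge0$, $W^+=W+\lambda\mu>0$ and $x^+=\Mirr_x(\lambda\nabla\varphi(x)/W^+)$, then
\[
\lambda\bigl(\varphi(x)-\varphi(u)\bigr)\le\frac{\lambda^2M^2}{2W^+}+WV(u,x)-W^+V(u,x^+).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{weights}
Let $B_j=\Delta+\varepsilon\Lambda_j-\kappa\sum_{i=1}^j\lambda_i^2/\Lambda_i$. Then $B_j\ge0$ for all $j\ge0$, and
\[
B_j\ge\frac{\varepsilon\Lambda_j}{s_j}\ge\Delta\,\frac{e^{s_j}}{s_j^3}\qquad\text{whenever }s_j\ge4.
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{main}]
\begin{enumerate}
\item Consider any moment at which $t\le T$ productive and $j$ non-productive steps have been made. Sum Lemma~\ref{basic}(c) over these steps, with $\lambda=1$ at the productive ones. The Bregman terms telescope to a non-positive number, since initially $W=0$. At the $\tau$-th productive step $W^+\ge\mu_{1:\tau}$. At the $i$-th non-productive step $W^+\ge\mu_g\Lambda_i$ and $g(x)>\varepsilon$. Hence, for every $u\in Q$,
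\[
\sum_{\tau=1}^t\bigl(f_\tau(x_\tau)-f_\tau(u)\bigr)+\Lambda_j\bigl(\varepsilon-g(u)\bigr)
\le\sum_{\tau=1}^t\frac{M_\tau^2}{2\mu_{1:\tau}}+\kappa\sum_{i=1}^j\frac{\lambda_i^2}{\Lambda_i},
\]
and therefore
\begin{equation}\label{key}
\sum_{\tau=1}^t\bigl(f_\tau(x_\tau)-f_\tau(u)\bigr)-\Lambda_jg(u)+B_j\le R_T .
\end{equation}

\item For $L\ge0$ we have
\begin{equation}\label{invert}
\bigl(s<4\ \text{ or }\ e^s/s^3\le e^L\bigr)\quad\Longrightarrow\quad s\le\Psi(L).
\end{equation}
Indeed, $4<\Psi(0)<2e$ and $0<\Psi'\le5/2<e$, so $4<\Psi(L)\le e(L+2)$. This gives $\Psi(L)-3\ln\Psi(L)\ge L$, and $s-3\ln s$ is strictly increasing for $s\ge4$.

\item Let $u$ minimize $g$ on $Q$ and put $\rho=-g(u)\ge0$. Since $g(x_\tau)\le\varepsilon$, parts (a) and (b) of Lemma~\ref{basic} give
\[
f_\tau(u)-f_\tau(x_\tau)\le M_\tau\sqrt{2V(x_\tau,u)}\le M_\tau\sqrt{2(\varepsilon+\rho)/\mu_g}.
\]
If $s_j\ge4$, then Lemma~\ref{weights} and \eqref{key} yield
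\[
\frac{(\varepsilon+\rho)\Lambda_j}{s_j}\le\rho\Lambda_j+B_j\le R_T+A_T\sqrt{\frac{\varepsilon+\rho}{\varepsilon}}.
\]
Multiplying by $\varepsilon/(\varepsilon+\rho)\le1$, we get $\Delta e^{s_j}/s_j^3\le\varepsilon\Lambda_j/s_j\le R_T+A_T$. By \eqref{invert}, at every moment of the run
\begin{equation}\label{count}
j\le\frac{\kappa}{\varepsilon}\,\Psi\left(\ln\frac{R_T+A_T}{\Delta}\right).
\end{equation}
In particular, the algorithm terminates.

\item Now apply \eqref{key} at the end of the run, with $u$ the feasible minimizer of $\sum_tf_t$. This gives $\Reg_T+B_{T_J}\le R_T$, and the regret bound follows from $B_{T_J}\ge0$. It also gives $B_{T_J}\le R_T+(-\Reg_T)_+$. By Lemma~\ref{weights} and \eqref{invert}, inequality \eqref{count} for $j=T_J$ therefore remains true with $(-\Reg_T)_+$ in place of $A_T$. \qed
\end{enumerate}
\end{proof}

We now specialize to the setting of \eqref{old}.

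\begin{corollary}\label{cor1}
Let $f_t,g\in\F(M,\mu)$, let $\varepsilon$ be given by \eqref{eps}, and let $\Delta\ge M^2/(2\mu)$. Whatever the sign of the regret, $T_J\le2T$ for every $T$, and
\[
T_J\le\left(\frac14+O\Bigl(\frac{\ln\ln T}{\ln T}\Bigr)\right)T\qquad(T\to\infty).
\]
\begin{enumerate}
\item For $\Delta=\frac{M^2}{2\mu}$ we have $\Reg_T\le\frac{M^2}{2\mu}(2+\ln T)$.
\item For $\Delta=\frac{M^2}{2\mu}(1+\ln T)$ we have $\Reg_T\le\frac{M^2}{\mu}(1+\ln T)$. If in addition $\Reg_T\ge0$, then $T_J\le4T/(1+\ln T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\ell=1+\ln T$. Then $\kappa/\varepsilon=T/(2\ell)$, $R_T\le\Delta+\kappa\ell$ and $A_T=2\kappa\sqrt{2T\ell}$. The regret bounds follow, and
\[
T_J\le\frac{T}{2\ell}\,\Psi(\ln X),\qquad X=1+\ell+2\sqrt{2T\ell}.
\]
The asymptotic bound holds because $\ln X=\frac12\ln T+O(\ln\ln T)$.

For $T\le5$, Lemma~\ref{basic}(a) gives $g\le\kappa\le\varepsilon$ on $Q$, so $T_J=0$. The ratios $X/T$ and $\Psi(\ell)/\ell$ decrease in $T$, and at $T=6$ they are less than $e$ and $4$, respectively. Thus for $T\ge6$ we have $\ln X\le\ell$ and $T_J\le2T$.

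In the last assertion $R_T\le2\Delta$, so Theorem~\ref{main} gives $T_J\le T\Psi(\ln2)/(2\ell)\le4T/\ell$. \qed
\end{proof}

\begin{remark}
The hypothesis of \eqref{old} cannot be dropped for the step sizes of \cite{Savchuk}. Take $Q=[0,1]$, $h(x)=g(x)=x^2/2$ and $f_t(x)=(x-1)^2/2$, so that $M=\mu=1$. Their $k$-th step is $x\mapsto x-(x-b_k)/k$, where $b_k=1$ if the step is productive and $b_k=0$ otherwise. The point reached after $k$ steps is therefore the fraction of productive steps among them. For $T\ge2$, the last step is productive only if $(T-1)/(T+T_J-1)\le\sqrt{2\varepsilon}$. With \eqref{eps}, this forces $T_J=\Omega(T^{3/2}/\sqrt{\ln T})$.
\end{remark}

\section{Weighted Mirror Descent with Regularization and with Decreasing Tolerance}\label{s2}

For losses with decaying curvature, \cite[Corollary~2]{Savchuk} gives regret $O(T^\gamma)$, $0<\gamma\le1/2$, at a tolerance of order $T^{\gamma-1}$, again for non-negative regret. Theorem~\ref{main} removes that hypothesis and allows a polynomially smaller tolerance. The constraint itself can serve as the regularizer.

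\begin{corollary}\label{cor2}
Fix $M,M_g,\mu_g>0$. Let $g\in\F(M_g,\mu_g)$ and $f_t\in\F(M,\mu_t)$.
\begin{enumerate}
\item Let $\mu_t=t^{-\gamma}$ with fixed $0<\gamma<1/2$. Then Algorithm~\ref{alg} with $\Delta=1$ and $\varepsilon=(1+\ln T)/T$ has $\Reg_T\le O(T^\gamma)$ and $T_J=O(T)$.
\item Let $\mu_t=0$. Run Algorithm~\ref{alg} with $\Delta=\sqrt T$ and $\varepsilon=1/T$, using $f_1+\sqrt Tg$ in place of $f_1$. Then the regret for the original losses is at most $O(\sqrt T)$, and $T_J=O(T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\mu_{1:t}\ge t^{1-\gamma}$, so $R_T=O(T^\gamma)$ and the logarithm in Theorem~\ref{main} is $O(\ln T)$. In the second case $f_1+\sqrt Tg\in\F(M+\sqrt TM_g,\sqrt T\mu_g)$. Hence $R_T$ and $A_T$ are $O(\sqrt T)$, and the logarithm is bounded. By Lemma~\ref{basic}(a), returning to $f_1$ adds at most $\kappa\sqrt T$ to the regret. \qed
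\end{proof}

The tolerance \eqref{eps} depends on $T$. If $T$ is unknown, divide the run into epochs, where epoch $i\ge1$ ends with productive step number $2^i-1$. At the start of epoch $i$, keep $x$, $t$ and $W$, reset $j$ to zero, and use
\[
\varepsilon_i=\frac{M^2}{\mu}\,\frac{1+\ln2^i}{2^i},\qquad\Delta_i=2^{-i}\,\frac{M^2}{2\mu}.
\]

\begin{corollary}\label{cor3}
For $f_t,g\in\F(M,\mu)$, this version satisfies, simultaneously for all $T\ge1$,
\[
g(x_T)\le\frac{M^2}{\mu}\,\frac{1+\ln T}{T},\qquad
\Reg_T\le\frac{M^2}{2\mu}(2+\ln T),\qquad T_J=O(T),
\]
with an absolute constant in the last bound.
\end{corollary}

\begin{proof}
The first bound holds because $(1+\ln t)/t$ decreases. Consider a moment in epoch $i$ after $t$ productive steps. Let $B^{(l)}\ge0$ be the quantity of Lemma~\ref{weights} for the non-productive steps made so far in epoch $l$. Since $\sum_l\Delta_l\le\kappa$, the summation leading to \eqref{key} gives, for feasible $u$,
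\[
\sum_{\tau=1}^t\bigl(f_\tau(x_\tau)-f_\tau(u)\bigr)+\sum_{l=1}^iB^{(l)}\le\kappa+\kappa\sum_{\tau=1}^t\frac1\tau .
\]
This proves the regret bound. By Lemma~\ref{basic}(a) the first sum is at least $-\kappa t$, so $B^{(i)}\le\kappa(2t+1)\le2^{2i+1}\Delta_i$. By Lemma~\ref{weights} and \eqref{invert}, epoch $i$ has at most $(\kappa/\varepsilon_i)\Psi((2i+1)\ln2)=O(2^i)$ non-productive steps. It remains to sum over $i\le1+\log_2T$. \qed
\end{proof}

\section{The Case of Arbitrary First-Order Methods}\label{s3}

We now ask whether a method of any other kind can use fewer subgradients of $g$. Consider problems with $f_t,g\in\F(M,\mu)$ and deterministic methods that know $Q$, $h$ and all the numerical parameters. At any time a method may choose $x\in Q$ and make a \emph{value query}, which returns $g(x)$, or a \emph{subgradient query}, which returns $g(x)$ and $\nabla g(x)$. After selecting $x_t$, it may see the whole function $f_t$. We require only that its total number of queries be bounded by some number $P$ that does not depend on the dimension or the problem. This number may depend arbitrarily on the numerical parameters; its purpose is to exclude recovering gradients by finite differences.

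Let $N^*(T,\varepsilon,R)$ be the least $N$ such that some method, on every problem of the class and for all $n,Q,h$, makes at most $N$ subgradient queries and achieves
\begin{equation}\label{goal}
g(x_t)\le\varepsilon\quad(1\le t\le T),\qquad\Reg_T\le R .
\end{equation}
If there is no such method, $N^*=\infty$. Algorithm~\ref{alg} fits this model, with $T+T_J$ value queries and $T_J$ subgradient queries. For $R>0$ put
\[
\LL=\ln\left(1+\frac{TM}{R}\sqrt{\frac{\varepsilon}{\mu}}\right).
\]

\begin{theorem}\label{lower}
Let $q\ge50$ be an integer and $0<\varepsilon\le q^{-10}M^2/\mu$. For all $T\ge1$ and $R>0$,
\[
N^*(T,\varepsilon,R)\ge\max\left\{\frac{M^2}{2\mu\varepsilon}\,(q-1)\left(\frac{\LL}{q+6\ln q}-1\right),\ \left\lfloor\frac{M^2}{9\mu\varepsilon}\right\rfloor\right\}.
\]
This holds already for Euclidean balls $Q$ and $h(x)=\frac12\|x\|_2^2$.
\end{theorem}

\begin{proof}
See Appendix~B. \qed
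\end{proof}

Together, the two theorems determine the complexity of the problem.

\begin{corollary}\label{cor4}
\begin{enumerate}
\item Let $R\ge\frac{M^2}{\mu}(1+\ln T)$ and $\varepsilon\le50^{-10}M^2/\mu$. Then $N^*=\Theta\bigl(\frac{M^2}{\mu\varepsilon}(1+\LL)\bigr)$, with absolute constants. If $\mu\varepsilon/M^2\to0$ and $\LL\to\infty$, at any relative rates, then
\[
N^*(T,\varepsilon,R)=(1+o(1))\,\frac{M^2}{2\mu\varepsilon}\,\ln\left(1+\frac{TM}{R}\sqrt{\frac{\varepsilon}{\mu}}\right).
\]
\item Fix $M,\mu$, and let $T\to\infty$ with $\frac{M^2}{2\mu}(2+\ln T)\le R\le T^{o(1)}$. For the tolerance \eqref{eps} we have $N^*=(1/4+o(1))T$. For any tolerance $\varepsilon=o(\ln T/T)$ we have $N^*/T\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Run Algorithm~\ref{alg} with $\Delta=R/2$. Then $R_T\le R$ and $(R_T+A_T)/\Delta\le2\sqrt2\,e^{\LL}$, so $N^*\le\frac{M^2}{2\mu\varepsilon}\Psi(\LL+2)$. This gives both upper bounds. For the order of magnitude, use Theorem~\ref{lower} with $q=50$, taking its first term if $\LL\ge150$ and its second term otherwise. For the asymptotics, pass to the limit in Theorem~\ref{lower} with $q$ fixed, and then let $q\to\infty$. The resulting lower bound does not use the restriction on $R$.

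2. For the tolerance \eqref{eps}, $\LL=(1/2+o(1))\ln T$ and $\frac{M^2}{2\mu\varepsilon}=\frac{T}{2(1+\ln T)}$. The lower bound just obtained and Corollary~\ref{cor1} give the first claim. In the second claim we may replace $\varepsilon$ by $\max\{\varepsilon,1/T\}$, since $N^*$ is non-increasing in $\varepsilon$. Then again $\LL=(1/2+o(1))\ln T$, and $\LL/(\varepsilon T)\to\infty$. \qed
\end{proof}

\section*{Conclusions}

For relatively Lipschitz and relatively strongly convex online problems, reweighting the non-productive steps makes the assumption of non-negative regret unnecessary. Each step is still a single mirror step. At the tolerance of \cite{Savchuk}, logarithmic regret requires $(1/4+o(1))T$ subgradients of the constraint in the worst case, and this many suffice. No tolerance of smaller order is possible with $O(T)$ subgradients.

The lower bound concerns deterministic methods in sufficiently high dimension, and we have not optimized its numerical thresholds. We leave open the exact constant for randomized methods and the dependence on a fixed dimension.

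\begin{thebibliography}{99}
\bibitem{BHR} Bartlett, P.L., Hazan, E., Rakhlin, A.: Adaptive online gradient descent. In: Advances in Neural Information Processing Systems 20 (2007)
\bibitem{HA} Hutchinson, S., Alizadeh, M.: Constrained online convex optimization with Polyak feasibility steps. In: ICML (2025). arXiv:2502.13112
\bibitem{LSB} Lacoste-Julien, S., Schmidt, M., Bach, F.: A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002 (2012)
\bibitem{Lu} Lu, H.: ``Relative continuity'' for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent. INFORMS J. Optim. \textbf{1}(4), 288--303 (2019)
\bibitem{LFN} Lu, H., Freund, R.M., Nesterov, Y.: Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. \textbf{28}(1), 333--354 (2018)
\bibitem{NY} Nemirovsky, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
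\bibitem{Polyak} Polyak, B.: A general method of solving extremum problems. Soviet Math. Dokl. \textbf{8}(3), 593--597 (1967)
\bibitem{SC} Sarkar, D., Chakrabartty, A.: Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074 (2026)
\bibitem{Savchuk} Savchuk, O., Stonyakin, F., Alkousa, M., Zabirova, R., Titov, A., Gasnikov, A.: Online optimization problems with functional constraints under relative Lipschitz continuity and relative strong convexity conditions. arXiv:2303.02746 (2023)
\bibitem{SV} Sinha, A., Vaze, R.: Optimal algorithms for online convex optimization with adversarial constraints. In: NeurIPS (2024). arXiv:2310.18955
\bibitem{Titov20} Titov, A., Stonyakin, F., Alkousa, M., Ablaev, S., Gasnikov, A.: Analogues of switching subgradient schemes for relatively Lipschitz-continuous convex programming problems. arXiv:2003.09147 (2020)
\bibitem{Titov18} Titov, A., Stonyakin, F., Gasnikov, A., Alkousa, M.: Mirror descent and constrained online optimization problems. arXiv:1809.08329 (2018)
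\bibitem{Zhou} Zhou, Y., Portella, V.S., Schmidt, M., Harvey, N.J.A.: Regret bounds without Lipschitz continuity: online learning with relative-Lipschitz losses. In: NeurIPS (2020). arXiv:2010.12033
\end{thebibliography}

\section*{Appendix A. Proofs of Lemmas \ref{basic} and \ref{weights}.}

\begin{proof}[of Lemma~\ref{basic}]
(a) Apply \eqref{lip} and \eqref{sc} with the subgradient at $u$. This gives $\varphi(u)-\varphi(x)\le Mz-\mu z^2/2$ for $z=\sqrt{2V(x,u)}$, and both bounds follow.

(b) By \eqref{sc}, the function $\varphi-\mu h$ has a supporting affine function at every point of $Q$, so it is convex. For $0<\theta\le1$ and $u_\theta=u+\theta(x-u)$ we get
\[
0\le\frac{\varphi(u_\theta)-\varphi(u)}{\theta}\le\varphi(x)-\varphi(u)-\mu\bigl(h(x)-h(u)\bigr)+\mu\,\frac{h(u_\theta)-h(u)}{\theta}.
\]
Let $\theta\to0$.

(c) The optimality condition for $x^+$ and the three-point identity give
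\begin{align*}
\lambda\langle\nabla\varphi(x),x^+-u\rangle&\le W^+\langle\nabla h(x^+)-\nabla h(x),u-x^+\rangle\\
&=W^+\bigl(V(u,x)-V(u,x^+)-V(x^+,x)\bigr).
\end{align*}
By \eqref{lip},
\[
\lambda\langle\nabla\varphi(x),x-x^+\rangle\le\lambda M\sqrt{2V(x^+,x)}\le\frac{\lambda^2M^2}{2W^+}+W^+V(x^+,x).
\]
Add these inequalities and use $\varphi(x)-\varphi(u)\le\langle\nabla\varphi(x),x-u\rangle-\mu V(u,x)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{weights}]
Since $0\le\psi(s_{i-1})\le\psi(s_i)$ and $s_i-s_{i-1}=\varepsilon/\kappa$, the Cauchy--Schwarz inequality gives
\[
\frac{\lambda_i^2}{\Lambda_i}\le\frac{\Delta}{\varepsilon}\bigl(\psi(s_i)-\psi(s_{i-1})\bigr)^2\le\frac{\Delta}{\kappa}\int_{s_{i-1}}^{s_i}\psi'(z)^2\,dz .
\]
Therefore $B_j\ge\frac{\Delta}{4}F(s_j)$, where $F(s)=4+\psi(s)^2-4\int_0^s\psi'(z)^2\,dz$.

On $[0,4]$ we have $F(s)=(s-2)^2\ge0$, and $F(4)=4=\psi(4)^2/4$. For $s\ge4$ we have $\psi'=(\frac12-\frac1s)\psi$, whence
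\[
F'(s)=\frac{2s-4}{s^2}\,\psi(s)^2\ge\frac{s-3}{s^2}\,\psi(s)^2=\left(\frac{\psi(s)^2}{s}\right)'.
\]
Thus $F(s)\ge\psi(s)^2/s$ for $s\ge4$. For $s_j\ge4$ it follows that
\[
B_j\ge\frac{\Delta\psi(s_j)^2}{4s_j}=\frac{\varepsilon\Lambda_j}{s_j}=\frac{64}{e^4}\,\Delta\,\frac{e^{s_j}}{s_j^3},
\]
and $64>e^4$. \qed
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{lower}.}

\begin{proof}
All norms below are Euclidean and $h=\frac12\|\cdot\|^2$. The substitution $\varphi(x)\mapsto\frac{M^2}{\mu}\varphi(\mu x/M)$ maps $\F(1,1)$ to $\F(M,\mu)$ on a rescaled ball. It multiplies $\varepsilon$ and $R$ by $M^2/\mu$ and preserves $\LL$. So assume $M=\mu=1$, and fix a method that guarantees \eqref{goal} and never makes more than $P$ queries.

\medskip\noindent\emph{1. The constraint.} Put
\[
m=\left\lfloor\frac1{2q\varepsilon}\right\rfloor,\qquad r=2\sqrt{q\varepsilon},\qquad\alpha=q^3\sqrt\varepsilon,\qquad\beta=1-\frac1q .
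\]
The assumptions $q\ge50$ and $\varepsilon\le q^{-10}$ imply
\begin{equation}\label{par}
2r\le\alpha\le q^{-2},\qquad2r+\alpha+\beta\le1,\qquad q^2m\ge\frac{q-1}{2\varepsilon}.
\end{equation}
Let $K$ be a multiple of $q^2$ with $Km>P$. Let $Q$ be the ball of radius $r$ about the origin in dimension $n=P+T+K(m+1)$. We call the indices $k=1,\dots,K$ \emph{phases} and group them into \emph{stages} of $q^2$ consecutive phases.

Let $e_k$, $v_{k,i}$ ($1\le k\le K$, $1\le i\le m$) be an orthonormal family, to be chosen in step 2. Put $w_k=2\varepsilon\sum_{i=1}^mv_{k,i}$. Let $y_k$ be the sum of the $w_j$ over the phases $j<k$ in the same stage as $k$. Then
\begin{equation}\label{norms}
\|w_k\|^2=4\varepsilon^2m\le\frac{2\varepsilon}{q},\qquad\|y_k\|^2\le\|y_k+w_k\|^2\le2q\varepsilon=\frac{r^2}2 .
\end{equation}
Define $g$ as the maximum of the pieces
\begin{align*}
g_0(x)&=\tfrac12\|x\|^2-\tfrac12r^2,\\
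g_{k,i}(x)&=\tfrac12\|x-y_k\|^2+\alpha\langle e_k,x\rangle-\beta\langle v_{k,i},x\rangle-2r^2 .
\end{align*}
Order the pieces lexicographically, with $g_0$ first, and let $\nabla g(x)$ be the gradient of the first maximal piece. Each piece is $1$-strongly convex, and by \eqref{par} its gradient has norm at most $1$ on $Q$. Hence $g\in\F(1,1)$.

If $x\in Q$ is orthogonal to $e_k$ and $v_{k,i}$, then
\begin{equation}\label{hidden}
g_{k,i}(x)<g_0(x)\le0,
\end{equation}
because $g_{k,i}(x)-g_0(x)=-\langle x,y_k\rangle+\frac12\|y_k\|^2-\frac32r^2<0$. In particular, the origin is feasible.

\medskip\noindent\emph{2. The resisting oracle and the losses.} We choose the family while the method runs. Each new vector is a unit vector orthogonal to all earlier vectors and to all points queried or selected so far; the dimension suffices for this. Choose $e_1$ at the start. On receiving subgradient query number $(k-1)m+i$, where $1\le i\le m$, choose $v_{k,i}$ before answering. If $i=m$, also choose $e_{k+1}$. Choose all remaining vectors after the run.

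Suppose that $x$ is queried or selected after exactly $(k-1)m+i-1$ subgradient queries, where $1\le i\le m$. We then say that it belongs to phase $k$. Such a point is orthogonal to $v_{k,i},\dots,v_{k,m}$ and to all vectors of later phases. By \eqref{hidden}, no piece of a later phase is maximal at $x$. The pieces $g_{k,i},\dots,g_{k,m}$ have the common value
\begin{equation}\label{common}
\tfrac12\|x-y_k\|^2+\alpha\langle e_k,x\rangle-2r^2 .
\end{equation}
So $g(x)$ is determined by vectors that are already chosen. The first maximal piece is not later than $g_{k,i}$, so $\nabla g(x)$ needs at most $v_{k,i}$ in addition. Every query can therefore be answered in agreement with the final function $g$.

If $x_t$ belongs to phase $k$, reveal the loss
\[
f_t(x)=\tfrac12\|x\|^2-\tfrac12\langle e_k,x\rangle,
\]
which lies in $\F(1,1)$. The method is deterministic, so it repeats this run on the fixed problem just constructed, and \eqref{goal} holds. Since \eqref{common} at $x_t$ is at most $g(x_t)\le\varepsilon$ and $2r^2=8q\varepsilon$,
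\begin{equation}\label{play}
\alpha\langle e_k,x_t\rangle\le(8q+1)\varepsilon\qquad\text{for $x_t$ in phase $k$}.
\end{equation}
Moreover, for every feasible $u$ and every $0\le t'\le T$,
\begin{equation}\label{prefix}
\sum_{t=1}^{t'}\bigl(f_t(x_t)-f_t(u)\bigr)\le R .
\end{equation}
To see this, keep $g$ and replace all losses after round $t'$ by $\frac12\|x-u\|^2\in\F(1,1)$. The first $t'$ rounds do not change, and the later rounds contribute non-negatively to the regret against $u$.

\medskip\noindent\emph{3. Feasible comparators.} Fix a stage and, in steps 3 and 4, number its phases $1,\dots,q^2$. For $1\le k\le q^2$ put
\[
u=\sum_{j=1}^k(w_j+p_je_j),\qquad p_j=\frac{\varepsilon}{\alpha}\left(8q+2-\frac3q-\frac{k-j+1}{q}\right).
\]
Since $0\le p_j\le9q\varepsilon/\alpha$, we have $\sum_jp_j^2\le81\varepsilon/q^2\le2\varepsilon/q$. Together with \eqref{norms}, this gives $u\in Q$. For $j\le k$ it also gives $\frac12\|u-y_j\|^2\le(k-j+2)\varepsilon/q$. As $\langle v_{j,i},u\rangle=2\varepsilon$,
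\[
g_{j,i}(u)\le\frac{(k-j+2)\varepsilon}{q}+\alpha p_j-2\varepsilon\Bigl(1-\frac1q\Bigr)-8q\varepsilon=0 .
\]
The point $u$ is orthogonal to the vectors of all other phases, including those of other stages. By \eqref{hidden}, $g(u)\le0$.

\medskip\noindent\emph{4. The length of a stage.} Let $b$ be the number of rounds in the earlier stages, and let $a_k$ be the total number of rounds in phases $1,\dots,k$ of the fixed stage. Phases with no rounds are allowed. By \eqref{par}, $\alpha\|u\|^2\le\alpha r^2\le4\varepsilon/q$. For a round in phase $j\le k$ of this stage, \eqref{play} gives
\[
2\alpha\bigl(f_t(x_t)-f_t(u)\bigr)\ge\alpha p_j-(8q+1)\varepsilon-\frac{4\varepsilon}q=\varepsilon\left(1-\frac7q-\frac{k-j+1}q\right).
\]
For a round in an earlier stage, the linear part of $f_t$ vanishes at $u$, so
\[
2\alpha\bigl(f_t(x_t)-f_t(u)\bigr)\ge-(8q+1)\varepsilon-\frac{4\varepsilon}q\ge-9q\varepsilon .
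\]
The sum of $k-j+1$ over all rounds in phases $j\le k$ of the stage equals $a_1+\dots+a_k$. Put $\Gamma=R/\sqrt\varepsilon$, so that $2\alpha R/\varepsilon=2q^3\Gamma$. Inequality \eqref{prefix} with $t'=b+a_k$ now yields
\[
\Bigl(1-\frac7q\Bigr)a_k-\frac1q\sum_{j=1}^ka_j\le9qb+2q^3\Gamma\le2q^3(b+\Gamma).
\]
This holds for every $k\le q^2$. With $Z_k=2q^4(b+\Gamma)+\sum_{j=1}^ka_j$, it reads $(q-8)a_k\le Z_{k-1}$. Hence $Z_k\le(1+\frac1{q-8})Z_{k-1}$. For $q\ge50$ we have $q^2/(q-8)\le q+10$ and $q/(q-8)\le2$, so
\[
a_{q^2}\le\frac{Z_0}{q-8}\,e^{q^2/(q-8)}\le4q^3e^{q+10}(b+\Gamma).
\]
Since $5e^{10}\le q^3$, we conclude that
\begin{equation}\label{growth}
b+a_{q^2}+\Gamma\le q^6e^q\,(b+\Gamma).
\end{equation}

\medskip\noindent\emph{5. Counting the queries.} Let round $T$ belong to stage number $S$. Applying \eqref{growth} to stages $1,\dots,S$, starting from $b=0$, we get $T+\Gamma\le(q^6e^q)^S\Gamma$. As $\LL=\ln(1+T/\Gamma)$, this means $S\ge\LL/(q+6\ln q)$. To reach stage $S$ the method has made at least $(S-1)q^2m$ subgradient queries. By \eqref{par}, this number is at least
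\[
\frac{q-1}{2\varepsilon}\left(\frac{\LL}{q+6\ln q}-1\right),
\]
which is the first term of the maximum.

\medskip\noindent\emph{6. The second term.} Here the classical example of \cite{NY} suffices. Now let $m=\lfloor1/(9\varepsilon)\rfloor$, let $Q$ be the ball of radius $1/2$ about the origin in dimension $P+T+m$, and take
\[
f_t(x)=\frac12\|x\|^2,\qquad g(x)=\frac12\|x\|^2+\frac12\max_{1\le i\le m}\langle v_i,x\rangle+\frac1{8m},
\]
with orthonormal $v_i$. These functions lie in $\F(1,1)$, and $g$ vanishes at $-\frac1{2m}\sum_iv_i\in Q$. As in step 2, choose $v_i$ at the $i$-th subgradient query, orthogonal to all points submitted so far, and return the gradient of the first maximal piece. If fewer than $m$ subgradient queries precede $x_1$, then $\langle v_m,x_1\rangle=0$. This gives $g(x_1)\ge1/(8m)>\varepsilon$, contrary to \eqref{goal}. \qed
\end{proof}

\end{document}
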